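# UNBOUNDED OPTIMAL CONTROLS IN PIECEWISE LINEAR-QUADRATIC PROBLEMS WITH SEVERAL TIME VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex piecewise linear-quadratic problems of optimal control are considered in which time ranges over a ball in $\mathbb R^d$ and the control is the gradient of a vector state. The coefficients are constant, the boundary data are continuous, and Rockafellar's finiteness conditions hold. His theorem on the boundedness of optimal controls for $d=1$ is shown to fail in the interior for every $d\ge3$. With sufficiently many penalized inequalities, the optimal control can grow like $|t|^{-\alpha}$ for any $\alpha\in(0,d/2-1)$. The integrability exponent $2d/(d-2)$, which is always available, is therefore the best possible. In an explicit example with $d=10$, one penalized inequality already produces an unbounded control and a discontinuous state.

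## 1. Introduction

Rockafellar [1] proved that optimal controls in piecewise linear-quadratic problems are essentially bounded, and optimal trajectories Lipschitzian, when a primal and a dual finiteness condition hold. For ordinary differential equations with continuous data, nothing more can be said about the control in general. Indeed, any measurable $\bar u$ with $|\bar u|\le1$ is optimal in the problem of tracking its own primitive subject to $\dot x=u$, $|u|\le 1$. The natural direction for improvement is toward distributed systems, where the interval becomes a domain in $\mathbb R^d$.

We examine the simplest such system, $\nabla x=u$, with constant coefficients in the objective, so that roughness of the coefficients plays no part. A positive definite quadratic objective then gives controls that are analytic in the interior. The question is whether they stay locally bounded when finitely many linear inequalities are represented by the penalty terms of [1], [2].

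Irregular solutions are known for other classes of variational problems. De Giorgi [3] used discontinuous coefficients. Nečas [4], and later Mooney and Savin [6] in the lowest dimensions, obtained singular minimizers with bounded gradient for smooth convex integrands. The closest work is that of Šverák and Yan [5], whose integrands are smooth and uniformly convex with bounded Hessian. Their family for general $d\ge3$ has gradients of size $|t|^{-\alpha}$ with

$$\alpha<\frac{d+1-\kappa}{\kappa+1},\qquad \kappa=\sqrt{3(d+1)/(d-1)}.\tag{1.1}$$

This bound is about $0.449$ for $d=3$ and is asymptotic to $d/(1+\sqrt3)$. Without a bound on the Hessian, logarithmic growth can occur even in the plane [7]. The constructions in [5]–[7] fit an integrand to the curved range of a chosen gradient. That freedom is not available when only finitely many quadratic pieces are allowed.

We show that finitely many pieces suffice. Section 3 gives an integrand in dimension ten made of just two quadratic forms, with a discontinuous minimizer that can be checked by hand. Sections 4 and 5 treat every $d\ge3$ and the full range $0<\alpha<d/2-1$, beyond which such growth is impossible. This range exceeds (1.1) in every dimension, and we obtain it for smooth integrands too. To our knowledge, both the range and the piecewise quadratic examples are new. The use of equivariant homogeneous maps comes from [4] and [5].

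We give no bound on the number of penalty terms in Section 5. We also leave undecided the case $d=2$ with nondifferentiable penalties.

## 2. The Problem in Several Time Variables

For a nonempty polyhedral convex set $V\subset\mathbb R^m$ and a symmetric positive semidefinite matrix $Q$, the *monitoring function* of [1], [2] is

$$\rho_{V,Q}(r)=\sup_{v\in V}\{r\cdot v-\tfrac12v\cdot Qv\}.\tag{2.1}$$

With $V=\mathbb R^m_+$ and $Q=I$ it equals $\frac12\sum_j(r_j)_+^2$, the usual penalty for $r\le0$.

Let $\Omega$ be the open unit ball of $\mathbb R^d$, let $S$ be its boundary, and let $M=\mathbb R^{n\times d}$. Given a symmetric positive semidefinite operator $P$ on $M$, a linear map $D:M\to\mathbb R^m$ and a vector $q$, put

$$F(u)=\tfrac12u\cdot Pu+\rho_{V,Q}(q-Du).\tag{2.2}$$

For a continuous function $q_e:S\to\mathbb R^n$, our problem is

$$(\mathcal P)\qquad\text{minimize }\int_\Omega F(u)\,dt+\int_S\tfrac12|x-q_e|^2\quad\text{subject to }\nabla x=u,\quad x\in W^{1,2}(\Omega;\mathbb R^n).$$

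For $d=1$ this is a case of the primal problem in [1], with the boundary integral supplying the endpoint terms. The hypotheses of [1] specialize as follows.

**Definition 2.1.** The *primal finiteness condition* holds if $\rho_{V,Q}$ is finite everywhere. The *dual finiteness condition* holds if $P$ is positive definite.

When $Q$ is positive definite, the primal condition holds and $\nabla F$ is Lipschitzian. In that case the *dual control* $v(t)$ is the unique maximizer in (2.1) for $r=q-Du(t)$.

The positive results against which our examples should be measured are classical.

**Theorem 2.2.** *Under both finiteness conditions, $(\mathcal P)$ has a unique solution, and its control $u$ belongs to $W^{1,2}_{\rm loc}(\Omega)$. In particular $u\in\mathcal L^{2d/(d-2)}_{\rm loc}(\Omega)$ if $d\ge3$. If $d=2$ and $Q$ is positive definite, then $u$ is continuous in $\Omega$.*

**Proof.** The objective is continuous and strongly convex on $W^{1,2}$, so it has a unique minimizer. This is characterized by the existence of $\sigma\in\mathcal L^2$ with $\sigma\in\partial F(u)$ a.e. and

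$$\int_\Omega\sigma\cdot\nabla\zeta+\int_S(x-q_e)\cdot\zeta=0\quad\text{for all }\zeta\in W^{1,2}.\tag{2.3}$$

Let $\delta_h$ denote the difference with step $h$, let $\eta\in C_c^\infty(\Omega)$, and let $\lambda>0$ be the least eigenvalue of $P$. Taking $\zeta=\delta_{-h}(\eta^2\delta_hx)$ gives

$$\lambda\|\eta\,\delta_hu\|_2^2\le-\int_\Omega\sigma\cdot\delta_{-h}(\delta_hx\otimes\nabla\eta^2)\le C|h|\big(\|\eta\,\delta_hu\|_2+|h|\big).$$

Hence $u\in W^{1,2}_{\rm loc}$, and Sobolev's inequality applies.

If $Q$ is positive definite, each $\partial_ix$ solves a uniformly elliptic linear system in divergence form with bounded measurable coefficients. In the plane such solutions are Hölder continuous; see [8] or [9, Remark 3.4]. □

The following criterion will certify optimality in our examples.

**Proposition 2.3.** *Suppose that $d\ge3$, that $P$ and $Q$ are positive definite, and that $V=\mathbb R^m_+$ and $q=0$. Let $x\in C^1(\mathbb R^d\setminus\{0\})$ be positively homogeneous of degree $1-\alpha$, where $0<\alpha<d/2$. If $\sigma=\nabla F(\nabla x)$ has zero distributional divergence on $\mathbb R^d\setminus\{0\}$, then $x$ solves $(\mathcal P)$ for the continuous data $q_e(\theta)=x(\theta)+\sigma(\theta)\theta$.*

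**Proof.** Both $\nabla x$ and $\sigma$ are continuous off the origin and homogeneous of degree $-\alpha$. Thus $x\in W^{1,2}(\Omega)$ and $\sigma\in\mathcal L^2(\Omega)$. For smooth $\zeta$, integrate by parts over $\varepsilon<|t|<1$. The inner boundary contributes $O(\varepsilon^{d-1-\alpha})$, which tends to zero. This proves (2.3) for smooth $\zeta$, and hence for all $\zeta$. □

## 3. A Single Penalized Inequality

Take $d=n=10$, and split $t=(t',t'')$ and $x=(x',x'')$ in $\mathbb R^5\times\mathbb R^5$. Primes on $\nabla$ and $\Delta$ indicate the variables of differentiation. The control has the blocks

$$u_{11}=\nabla'x',\quad u_{12}=\nabla''x',\quad u_{21}=\nabla'x'',\quad u_{22}=\nabla''x''.$$

Write $a=\operatorname{tr}u_{11}$ and $b=\operatorname{tr}u_{22}$, let $*$ denote transpose, and define

$$\begin{aligned}u\cdot Pu={}&|u_{11}|^2+|u_{22}|^2+67a^2+148ab+83b^2\\&+108|u_{12}|^2+188\,u_{12}\cdot u_{21}^*+84|u_{21}|^2.\end{aligned}\tag{3.1}$$

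This form is positive definite, because $74^2<67\cdot83$ and $94^2<108\cdot84$. We penalize the one inequality $a\le0$ by choosing $V=\mathbb R_+$, $Q=\frac18$, $q=0$ and $Du=-a$. Then

$$F(u)=\tfrac12u\cdot Pu+4(a_+)^2.\tag{3.2}$$

**Theorem 3.1.** *For the integrand (3.2), which satisfies both finiteness conditions, there is a continuous $q_e$ such that the optimal control and the dual control in $(\mathcal P)$ are nonzero and positively homogeneous of degree $-1$. Neither is essentially bounded near the origin, and the optimal state is discontinuous there.*

**Proof.** We use potentials depending only on $r=|t'|$ and $s=|t''|$. The same kind of symmetry occurs in the degenerate scalar example described in [9, §6]. Define

$$\varphi=\begin{cases}105r+210s^2/r-19s^4/r^3,&r\ge s,\\350s-84r^2/s+30r^4/s^3,&r\le s,\end{cases}$$

$$\psi=\begin{cases}175r-154s^2/r+19s^4/r^3,&r\ge s,\\-140s+224r^2/s-44r^4/s^3,&r\le s.\end{cases}$$

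At $r=s=1$, the value and the first two $s$-derivatives are $(296,344,192)$ for both branches of $\varphi$, and $(40,-232,-80)$ for both branches of $\psi$. By homogeneity, both functions are $C^2$ off the origin.

In five variables,

$$\Delta' r=4/r,\quad \Delta' r^{-1}=-2/r^3,\quad\Delta' r^{-3}=0,\quad\Delta''s^2=10,\quad\Delta''s^4=28s^2.$$

The partial Laplacians therefore have the following coefficients.

| | $r>s$: coefficients of $1/r,\ s^2/r^3$ | $r<s$: coefficients of $1/s,\ r^2/s^3$ |
|---|---|---|
| $\Delta'\varphi$ | $420,\ -420$ | $-840,\ 840$ |
| $\Delta''\varphi$ | $2100,\ -532$ | $1400,\ 168$ |
| $\Delta'\psi$ | $700,\ 308$ | $2240,\ -1232$ |
| $\Delta''\psi$ | $-1540,\ 532$ | $-560,\ -448$ |

The first row shows that $\Delta'\varphi$ has the sign of $r-s$. The table then yields, everywhere off the origin,

$$\begin{aligned}17\Delta'\varphi+27\Delta''\varphi+42\Delta''\psi+2(\Delta'\varphi)_+&=0,\\2\Delta'\varphi+\Delta'\psi+\Delta''\psi&=0.\end{aligned}\tag{3.3}$$

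Set $x'=\nabla'\varphi$ and $x''=\nabla''\psi$, so that $a=\Delta'\varphi$ and $b=\Delta''\psi$. The blocks of $\sigma=\nabla F(u)$ are

$$\begin{aligned}\sigma_{11}&=u_{11}+(67a+74b+8a_+)I,&\sigma_{12}&=108u_{12}+94u_{21}^*,\\\sigma_{21}&=84u_{21}+94u_{12}^*,&\sigma_{22}&=u_{22}+(74a+83b)I.\end{aligned}$$

The distributional divergences of the two block rows are consequently

$$\nabla'\big[68\Delta'\varphi+108\Delta''\varphi+168\Delta''\psi+8(\Delta'\varphi)_+\big],\qquad\nabla''\big[168\Delta'\varphi+84\Delta'\psi+84\Delta''\psi\big].$$

Both vanish off the origin by (3.3), so Proposition 2.3 applies with $\alpha=1$. The dual control is $v=8a_+=3360(r^2-s^2)_+/r^3$. The state is nonconstant and homogeneous of degree zero, hence discontinuous at the origin. □

## 4. A Continuum of Monitoring Terms

From now on we fix $d\ge3$ and $0<\alpha<d/2-1$. We first allow infinitely many penalized inequalities. For a finite signed measure $\nu$ with compact support in $M$, let

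$$F_\nu(u)=\tfrac12|u|^2+\tfrac12\int_M(\ell\cdot u)_+^2\,d\nu(\ell).\tag{4.1}$$

If $\nu$ has a density $f\in C_c^\infty(M)$, we write $F_f$. This function is smooth for $u\ne0$, as one sees by rotating the variable $\ell$ so that $u$ lies on a fixed axis.

Let $H_k$ be the space of spherical harmonics of degree $k$, with the $\mathcal L^2(S)$ inner product. Our state space is

$$\mathbb R^n=H_1\oplus H_3,\qquad n=d(d+1)(d+2)/6.$$

Define $y^k:S\to H_k$ by $y^k(\theta)\cdot h=h(\theta)$ for $h\in H_k$, and put $\bar y=y^1+y^3$.

For a function $y$ on $S$, let $Gy$ and $G'y$ be the gradients, at points of $S$, of its homogeneous extensions of degrees $1-\alpha$ and $\alpha+1-d$ respectively. For $\sigma:S\to M$, let $\operatorname{Div}\sigma$ be the divergence, at points of $S$, of its extension of degree $-\alpha$. The divergence of a vector field homogeneous of degree $1-d$ has integral zero over $S$. Therefore

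$$\int_S y\cdot\operatorname{Div}\sigma=-\int_S\sigma\cdot G'y.\tag{4.2}$$

Finally, put $\bar u=G\bar y$. In the natural coordinates $y^1(\theta)$ is a multiple of $\theta$, so the $H_1$ block of $\bar u$ is a nonzero constant multiple of

$$I-\alpha\,\theta\otimes\theta.\tag{4.3}$$

In particular $\bar u$ never vanishes.

**Theorem 4.1.** *There is a nonnegative $f\in C_c^\infty(M)$ such that $\operatorname{Div}\nabla F_f(\bar u)=0$.*

**Proof.** Define a continuous map $e=(e_1,e_3):M\to\mathbb R^2$ by

$$e_k(\ell)=\int_S(\ell\cdot\bar u)_+\,(\ell\cdot G'y^k).$$

The main task is to show that no nonzero $\beta=(\beta_1,\beta_3)$ satisfies

$$\beta\cdot e(\ell)\ge0\quad\text{for all }\ell\in M.\tag{4.4}$$

Regard $\ell$ as a vector field $\ell^1+\ell^3$ on $S$, where the $d$ components of $\ell^k$ lie in $H_k$. Then $\theta\cdot\ell^k=a_k+b_k$ with $a_k\in H_{k+1}$ and $b_k\in H_{k-1}$. The extension of $\ell^k$ by harmonic polynomials has divergence $(2k+d-2)b_k$ on $S$. Its extension of degree $\gamma$ therefore has divergence

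$$(\gamma-k)a_k+(\gamma+k+d-2)b_k.\tag{4.5}$$

The pair $(a_k,b_k)$ can be prescribed arbitrarily. To see this, take for $\ell^k$ the gradients of harmonic functions homogeneous of degrees $k+1$ and $-(k+d-3)$, and use Euler's identity.

Apply (4.5) with $\gamma=1-\alpha$, for which neither coefficient vanishes, and with $\gamma=\alpha+1-d$. We get

$$\ell\cdot Gy^k=A_k+B_k,\qquad\ell\cdot G'y^k=c_kA_k+c_k^{-1}B_k,\qquad c_k=\frac{k+d-1-\alpha}{k-1+\alpha},$$

where $B_1\in H_0$, $A_1,B_3\in H_2$ and $A_3\in H_4$ are arbitrary.

Suppose (4.4) holds with $\beta\neq0$. Take $0\ne h\in H_2$, and set $A_1=\tau h$, $B_3=(1-\tau)h$ and $B_1=A_3=0$. Then

$$\tau\beta_1c_1+(1-\tau)\beta_3/c_3\ge0\quad\text{for every real }\tau.$$

Hence $\beta_1c_1=\beta_3/c_3>0$, and we may normalize this value to be $1$. Condition (4.4) now says that every $w=w_0+w_2+w_4$ with $w_j\in H_j$ satisfies

$$\int_Sw_+\,\Lambda w\ge0,\qquad\text{where }\Lambda w=c_1^{-2}w_0+w_2+c_3^2w_4.\tag{4.6}$$

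This is a kind of maximum principle. We test it at a degenerate maximum, as is familiar for operators of order greater than two (compare [10]).

Let $g=(1-\theta_1^2)^2$, and let $m_0,m_2,m_4$ be the values of its harmonic components at the pole $N=(1,0,\dots,0)$. Both $g$ and its spherical Laplacian vanish at $N$, so

$$m_0+m_2+m_4=0,\qquad 2d\,m_2+4(d+2)m_4=0.$$

Thus $m_0=(d+4)m_4/d$. Since $m_0$ is the mean of $g$, we have $m_4>0$. It follows that

$$\begin{aligned}\Lambda g(\pm N)&=(c_1^{-2}-1)m_0+(c_3^2-1)m_4\\&=m_4(d+4)(d-2\alpha)\left[\frac1{(2+\alpha)^2}-\frac1{(d-\alpha)^2}\right].\end{aligned}$$

This is positive because $\alpha<d/2-1$. For small $\varepsilon>0$, the function $w=\varepsilon-g$ is positive only in small neighborhoods of $\pm N$, and there $\Lambda w<0$. This contradicts (4.6), so (4.4) is impossible.

The vectors $\int e(\ell)f(\ell)\,d\ell$, for $0\le f\in C_c^\infty(M)$, thus form a convex cone contained in no closed half-plane. This cone must be all of $\mathbb R^2$. We may therefore choose $f$ with $\int e_kf=-\int_S\bar u\cdot G'y^k$ for $k=1,3$, that is,

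$$\int_S\nabla F_f(\bar u)\cdot G'y^k=0,\qquad k=1,3.\tag{4.7}$$

The group $O(d)$ acts orthogonally on $H_1\oplus H_3$ and on $M$. The maps $y^k$, $\bar u$ and $G'y^k$ are equivariant, so $e$ is invariant. Averaging $f$ over the group therefore preserves (4.7), and it makes $\operatorname{Div}\nabla F_f(\bar u)$ equivariant.

An equivariant map $S\to H_k$ is a multiple of $y^k$, since it is determined by its value at $N$, which must be a zonal harmonic. Thus $\operatorname{Div}\nabla F_f(\bar u)$ is a linear combination of $y^1$ and $y^3$. By (4.2) and (4.7), both coefficients vanish. □

This already enlarges the range (1.1) in the smooth setting.

**Corollary 4.2.** *For $d\ge3$ and $0<\alpha<d/2-1$, the map $|t|^{-2-\alpha}\,t\otimes t\otimes t$ minimizes $\int_\Omega\tilde F(\nabla x)$, subject to its own boundary values, for some smooth uniformly convex $\tilde F$ with bounded Hessian.*

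**Proof.** The cubic forms restrict on $S$ to $H_1\oplus H_3$. After a linear change of state coordinates, the map is therefore $\bar x(t)=|t|^{1-\alpha}\bar y(t/|t|)$. Its gradient is bounded away from zero on $\Omega$. Put

$$\tilde F(u)=\tfrac14|u|^2+\omega\big(F_f(u)-\tfrac14|u|^2\big),$$

where $\omega$ is smooth, convex, nondecreasing, constant near $0$, and equal to the identity on $[\varepsilon,\infty)$. This function is smooth and uniformly convex with bounded Hessian. For small $\varepsilon$ it agrees with $F_f$ near the range of $\nabla\bar x$ on $\Omega$. Theorem 4.1 gives the Euler equation off the origin, and the origin is removable as in Proposition 2.3. □

## 5. Reduction to Finitely Many Terms

Replacing the integral in (4.1) by a finite sum destroys the exact solution $\bar y$, and the linearized equation need not be invertible. The next result shows that every obstruction to solving it can be removed by adjusting the weights.

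**Proposition 5.1.** *Let $\varphi:S\to\mathbb R^n$ be smooth and odd. If*

$$\int_S(\ell\cdot\bar u)_+\,(\ell\cdot G'\varphi)=0\quad\text{for all }\ell\in M,\tag{5.1}$$

*then $\varphi=0$.*

**Proof.** By (4.3), the even map $\bar u$ embeds the projective space $S/\{\pm1\}$ as a submanifold $\Sigma$ of $M$. Taking a multiple of the trace in (4.3), we also find $c\in M$ with $c\cdot\bar u\equiv1$.

Put $\psi=G'\varphi$ and $\chi=\psi-(c\cdot\psi)\bar u$. These functions are even, so they may be viewed as smooth fields along $\Sigma$. Applying (5.1) to $\ell-\tau c$ gives

$$\int_S\big[\nabla\Theta(\bar u)\cdot\chi+2\Theta(\bar u)\,c\cdot\psi\big]=0\tag{5.2}$$

for $\Theta(u)=\frac12(\ell\cdot u-\tau)_+^2$. Integration against $g'''(\tau)\,d\tau$ extends (5.2) to $\Theta(u)=g(\ell\cdot u)$ for any $g\in C_c^\infty(\mathbb R)$. Since $\Sigma$ is compact and powers of linear forms span the polynomials, (5.2) holds for all polynomials. By approximation it holds for every $C^1$ function $\Theta$.

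Using a tubular neighborhood, choose $\Theta$ to vanish on $\Sigma$ and to have the normal component of $\chi$ as its gradient there. Then (5.2) shows that this normal component is zero. Thus $\psi(\theta)$ lies in the span of $\bar u(\theta)$ and the tangent space to $\Sigma$.

Now extend $\bar u$ and $\varphi$ homogeneously with degrees $-\alpha$ and $\alpha+1-d$. The span just described is the image of the differential of $\bar u$. That differential is injective, because the tangent space is orthogonal to $c$, while the radial derivative $-\alpha\bar u$ is not. Hence

$$\nabla\varphi=\sum_kX_k\,\partial_k\bar u\quad\text{on }\mathbb R^d\setminus\{0\}\tag{5.3}$$

for a smooth vector field $X$, homogeneous of degree $2\alpha+1-d<0$.

Let $Z_{ki}=\partial_iX_k$. The rows in (5.3) have zero curl. It follows that $KZ$ is symmetric whenever $K$ is the Hessian of a component of $|t|^{1-\alpha}\bar y(t/|t|)$, and in particular of a component of $|t|^{-\alpha}t$.

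At a given point, choose orthonormal coordinates with the last axis radial. Up to a nonzero factor, the latter Hessians are

$$E_{jd}+E_{dj}\quad(j<d),\qquad\operatorname{diag}(1,\dots,1,1-\alpha),$$

where the $E_{ij}$ are the matrix units. Symmetry of $(E_{jd}+E_{dj})Z$ gives $Z_{jj}=Z_{dd}$, and $Z_{di}=Z_{ji}=0$ for $i\notin\{j,d\}$. As $d\ge3$, this covers $Z_{di}$ for every $i<d$. The diagonal matrix then gives $Z_{jd}=(1-\alpha)Z_{dj}=0$.

Thus $Z=\lambda(t)I$. For $k\ne i$ we have $\partial_i\lambda=\partial_k\partial_iX_k=0$, so $X$ is affine. Being homogeneous of negative degree, $X$ vanishes. By (5.3), $\varphi$ is constant, and its degree of homogeneity forces $\varphi=0$. □

**Theorem 5.2.** *Let $d\ge3$, $0<\alpha<d/2-1$ and $n=d(d+1)(d+2)/6$. There is a problem $(\mathcal P)$ with $P$ positive definite, $V=\mathbb R^m_+$ for some finite $m$, $Q=I$, $q=0$ and $q_e$ continuous, whose optimal control satisfies*

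$$C^{-1}|t|^{-\alpha}\le|u(t)|\le C|t|^{-\alpha}\qquad(0<|t|<1).$$

*The dual control is nonzero and positively homogeneous of degree $-\alpha$. Neither control belongs to $\mathcal L^{d/\alpha}$ near the origin. Consequently no exponent larger than $2d/(d-2)$ is valid for all the problems in Theorem 2.2.*

**Proof.** Fix $p\in(d,\infty)$. Let $\mathcal Y$ and $\mathcal Z$ be the subspaces of odd functions in $W^{2,p}(S;\mathbb R^n)$ and $\mathcal L^p(S;\mathbb R^n)$. The space $\mathcal Y$ embeds compactly in $C^1$. Take $f$ from Theorem 4.1. For functions $f_1,\dots,f_J\in C_c^\infty(M)$, to be chosen shortly, define

$$\nu_a=\Big(f+\sum_ia_if_i\Big)d\ell,\qquad\Phi(z,a)=\operatorname{Div}\nabla F_{\nu_a}\big(G(\bar y+z)\big).$$

For $z$ small in $\mathcal Y$, the function $G(\bar y+z)$ stays away from zero, and the integrands are smooth away from zero. So $\Phi$ is a $C^1$ map from a neighborhood of the origin of $\mathcal Y\times\mathbb R^J$ into $\mathcal Z$, with $\Phi(0,0)=0$.

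*Surjectivity of the derivative.* The partial derivative in $z$ at the origin is

$$Lz=\operatorname{Div}\big(\nabla^2F_f(\bar u)\,Gz\big).$$

Since $\nabla^2F_f\ge I$, this is a strongly elliptic system with smooth coefficients on a compact manifold. It also preserves parity. Its range in $\mathcal Z$ is therefore closed, with a finite-dimensional annihilator consisting of smooth odd functions $\varphi$.

By (4.2), the pairing of such a $\varphi$ with $\partial\Phi/\partial a_i(0,0)$ is

$$-\int_Mf_i(\ell)\int_S(\ell\cdot\bar u)_+\,(\ell\cdot G'\varphi)\;d\ell.$$

Proposition 5.1 lets us choose finitely many $f_i$ so that no nonzero $\varphi$ in the annihilator makes all these pairings vanish. Then $\Phi'(0,0)$ is a surjective Fredholm operator. Let $R$ be a bounded right inverse.

*Discretization.* Partition $M$ into cubes of side $\delta\le1$. Let $\nu_a^\delta$ be the finitely supported measure obtained by moving the $\nu_a$-mass of each cube to its center. Define $\Phi^\delta$ as $\Phi$, with $\nu_a^\delta$ in place of $\nu_a$.

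For $|a|\le1$ the densities and their supports are uniformly bounded. The cubes meeting any given hyperplane therefore carry total variation $O(\delta)$. Hence

$$\sup_{u\ne0}\left|\int_{\{\ell\cdot u>0\}}\ell\otimes\ell\;d(\nu_a^\delta-\nu_a)(\ell)\right|\le C\delta.$$

Together with the chain rule $\nabla w_+=1_{\{w>0\}}\nabla w$, this yields

$$\|\Phi^\delta(z,a)-\Phi(z,a)\|_p\le C\delta\tag{5.4}$$

on a fixed neighborhood of the origin.

*An exact solution.* Let $\mathcal B$ be the closed ball of radius $\varepsilon$ in $\mathcal Z$. For small $\varepsilon$, differentiability gives $\|\zeta-\Phi(R\zeta)\|_p\le\varepsilon/2$ on $\mathcal B$. Choose $\delta$ with $C\delta\le\varepsilon/2$ in (5.4). Then

$$T(\zeta)=\zeta-\Phi^\delta(R\zeta)$$

maps $\mathcal B$ into itself.

Suppose $\zeta_j\to\zeta$ weakly in $\mathcal B$, and write $R\zeta_j=(z_j,a_j)$. Then $a_j$ converges, and $z_j$ converges in $C^1$. The fields $\nabla F_{\nu^\delta_{a_j}}(G(\bar y+z_j))$ thus converge uniformly, and their divergences converge as distributions. Being bounded in $\mathcal L^p$, the sequence $T(\zeta_j)$ converges weakly to $T(\zeta)$.

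The ball $\mathcal B$ is compact and metrizable in the weak topology, so the Schauder–Tychonoff theorem gives a fixed point of $T$. We obtain $(z,a)$ of norm $O(\varepsilon)$ with $\Phi^\delta(z,a)=0$.

*Form of the integrand.* Write $\mu_j$ for the mass of $\nu_a^\delta$ at its atom $\ell_j$, $j=1,\dots,m$. Since $f\ge0$, the negative masses have total size $O(\varepsilon)$, uniformly in $\delta$. For each of them use the identity

$$\mu_j(\ell_j\cdot u)_+^2=|\mu_j|(-\ell_j\cdot u)_+^2-|\mu_j|(\ell_j\cdot u)^2.$$

This puts $F_{\nu_a^\delta}$ in the form (2.2), with $V=\mathbb R_+^m$, $Q=I$, $q=0$ and

$$P=I-\sum_{\mu_j<0}|\mu_j|\,\ell_j\otimes\ell_j,\qquad(Du)_j=-\operatorname{sgn}(\mu_j)\,|\mu_j|^{1/2}\,\ell_j\cdot u.$$

If $\varepsilon$ was taken small enough, then $P\ge\frac12I$ and $G(\bar y+z)$ never vanishes. Proposition 2.3 applies to

$$x(t)=|t|^{1-\alpha}(\bar y+z)(t/|t|),$$

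and $u=\nabla x$ satisfies the asserted bounds.

The dual control $v=(-Du)_+$ is continuous off the origin and homogeneous of degree $-\alpha$. If it vanished identically, (2.3) would give $\operatorname{div}(P\nabla x)=0$ throughout $\Omega$. Then $x$ would be smooth, which it is not. Thus neither $u$ nor $v$ is in $\mathcal L^{d/\alpha}$ near the origin. As $\alpha$ ranges over $(0,d/2-1)$, the exponent $d/\alpha$ takes every value greater than $2d/(d-2)$. □
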